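\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\oB}{\overline{B}}
\newcommand{\cI}{\mathcal{I}}

\title{LAN Property and Efficient Estimation of the Hurst Parameter in Mixed Fractional Diffusions with Unknown Drift Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai and Zhang proved Local Asymptotic Normality (LAN) for the drift parameter and the Hurst parameter $H>3/4$ of a continuously observed mixed fractional Ornstein--Uhlenbeck process. We replace the linear drift by an unknown function and let the scale $\sigma$ of the fractional noise be unknown as well. LAN holds jointly in the drift function and $(H,\sigma)$, at every measurable drift of polynomial growth which points inwards at infinity. The efficient information for $(H,\sigma)$ is always nonsingular. We construct one estimator which attains the resulting H\'ajek bound at every such drift with a continuous second derivative of polynomial growth. At the Ornstein--Uhlenbeck process this bound equals the parametric one: knowing that the drift is linear does not help to estimate $H$.
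\end{abstract}

\section{Introduction}
The Ornstein--Uhlenbeck (O-U) process is the simplest model of mean reversion. When the data have long memory, it is natural to add a fractional Brownian motion to its driving noise. For $H>3/4$ the resulting mixed fractional Brownian motion is equivalent in law to a Brownian motion on every finite interval \cite{cheridito}. This is useful in finance, but it also means that $H$ cannot be read from the local behaviour of a path. It must be learned over a long time, and on that time scale the drift matters. A linear drift is then a real restriction, and we remove it. Let
\begin{equation}\label{model}
dX_t=b(X_t)\,dt+dM_t,\qquad M_t=W_t+\sigma B^H_t,\qquad t\in[0,T],\quad X_0=0,
\end{equation}
where $W$ is a Brownian motion, $B^H$ is an independent fractional Brownian motion, and $\theta=(H,\sigma)\in\Theta=(3/4,1)\times(0,\infty)$. Let $\mathcal P$ be the set of Borel functions bounded by a polynomial, and put
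\[
\mathcal B=\Big\{b\in\mathcal P:\ \limsup_{|x|\to\infty}\operatorname{sgn}(x)\,b(x)<0\Big\},\qquad
\mathcal B_2=\{b\in\mathcal B\cap C^2:\ b''\in\mathcal P\}.
\]
The class $\mathcal B$ is the usual one in the statistics of ergodic diffusions \cite{kutoyants}.

\begin{remark}
With Brownian noise and $b\in\mathcal B$, equation \eqref{model} has a unique strong solution \cite{zvonkin}, which does not explode by \eqref{storage} below. We let $X$ be the same adapted functional of $M$. Thus $X$ and $M$ generate the same filtration, and the law $\PP^T_{b,\theta}$ of $(X_t)_{t\le T}$ is equivalent to the Wiener measure.
\end{remark}

For $b(x)=-\alpha x$ and known $H$, the maximum likelihood estimator of $\alpha$ is studied in \cite{CK18}. Chigansky and Kleptsyna \cite{CK23} proved LAN in $(H,\sigma^2)$ for $b=0$. Building on their work, Cai and Zhang \cite{CZ25} proved LAN in $(H,\alpha)$ for $b(x)=-\alpha x$ and $\sigma=1$. This is the theorem we improve. Neither of the last two papers proves that an estimator attains the lower bound. Since then, Cai, Shang and Zhang \cite{CSZ26} have treated $(\sigma,H,\alpha)$ under high-frequency sampling; see also \cite{CM25} for general Gaussian arrays. All these models are Gaussian and finite dimensional. Nonlinear drifts appear in \cite{LNT19,Chiba}, where the noise is purely fractional, $H$ is known, and the drift is smooth, dissipative and parametric.

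As in \cite{CK23,CZ25}, we start from the innovation representation \cite{CCK16}. Put $K_\theta(s)=\sigma^2H(2H-1)|s|^{2H-2}$. Let $g_t=g(t,\cdot\,;\theta)$, extended by zero, be the unique solution in $L^2[0,t]$ of
\begin{equation}\label{eq:g}
g_t(s)+\int_0^tK_\theta(r-s)g_t(r)\,dr=K_\theta(s),\qquad 0<s<t .
\end{equation}
Then
\begin{equation}\label{innov}
\oB_t=M_t-\int_0^t\rho^\theta_s(M)\,ds,\qquad \rho^\theta_t(M)=\int_0^tg_t(t-s)\,dM_s,
\end{equation}
is a Brownian motion in the filtration of $M$. Our aim is to find the best possible accuracy for $\theta$ as $T\to\infty$ when $b$ is unknown, and to attain it.

\section{Main Result}
\subsection{The LAN Property and the H\'ajek Bound with a Nuisance Function}
We need LAN with a local parameter $(h,v)$, where $h$ ranges over a vector space of functions and $v\in\R^2$.

\begin{defn}
A family $(\PP_{T,h,v})$ is LAN with information $\cI$, a nonnegative quadratic form, if under $\PP_{T,0,0}$
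\[
\log\frac{d\PP_{T,h,v}}{d\PP_{T,0,0}}=Z_T(h,v)-\frac12\cI(h,v)+o_P(1),
\]
where $Z_T$ is linear and $Z_T(h,v)\Rightarrow N(0,\cI(h,v))$.
\end{defn}

\begin{thm}\label{hajek}
Suppose that LAN holds and that $\inf_h\cI(h,v)=v^\top Jv$ with $J$ positive definite. Let $\mathcal L\geq0$ be continuous, with convex symmetric sublevel sets. Then any estimators $\check\theta_T$ satisfy
\[
\sup_{\mathcal U}\liminf_{T\to\infty}\max_{(h,v)\in\mathcal U}\E_{T,h,v}\,\mathcal L\big(\sqrt T(\check\theta_T-\theta)-v\big)\ \ge\ \int\mathcal L\,dN(0,J^{-1}),
\]
where $\mathcal U$ runs over the finite sets of local parameters.
\end{thm}

This is the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{VW}, applied to the parameter $\theta+v/\sqrt T$.

\subsection{Main Theorems: LAN and Efficiency for Mixed Fractional Diffusions}
Write $\hat f(\lambda)=\int e^{-\ii\lambda s}f(s)\,ds$, let $\nabla$ be the gradient in $\theta$, and set
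\[
S(\lambda)=1+\hat K_\theta(\lambda)=1+\sigma^2a_H|\lambda|^{1-2H},\qquad a_H=\Gamma(2H+1)\sin(\pi H),\qquad \ell=\nabla\log S .
\]
Section \ref{sec:lem} establishes three facts. The function $1-1/S$ is the Fourier transform of a probability density $k$. The kernels $g_t$ and $\nabla g_t$ have limits $g_\infty$ and $\psi$ as $t\to\infty$. Equation \eqref{model} has a stationary ergodic solution $(X^\circ_t)_{t\in\R}$, with noise $M^\circ$.

Let $\mathbb L$ be the space of square integrable functionals of the path $X^\circ$. We identify $z\in\mathbb L$ with the stationary process $(z_t)$ of its time shifts. Define
\[
A^\circ z=z_0-\int_0^\infty g_\infty(s)z_{-s}\,ds,\qquad Dh=A^\circ[h(X^\circ_0)],\qquad \xi=\int_{-\infty}^0\psi(-s)\,dM^\circ_s .
\]
Let $\mathcal T$ be the closure of $\{Dh:h\in\mathcal P\}$ in $\mathbb L$. Let $\xi^*$ be $\xi$ minus its coordinatewise projection on $\mathcal T$. Finally put
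\[
\cI(h,v)=\E(Dh+v^\top\xi)^2,\qquad J=J(b,\theta)=\E\,\xi^*\xi^{*\top}.
\]

\begin{thm}\label{th:LAN}
Let $b\in\mathcal B$, $\theta\in\Theta$, $h\in\mathcal P$ and $v\in\R^2$. Let $\theta_T=\theta+v/\sqrt T$ and $b_T=b+h_T/\sqrt T\in\mathcal B$, where $h_T\to h$ pointwise and the $|h_T|$ are bounded by one polynomial.
\begin{enumerate}[(i)]
\item Under $\PP^T_{b,\theta}$,
\[
\log\frac{d\PP^T_{b_T,\theta_T}}{d\PP^T_{b,\theta}}=Z_T(h,v)-\frac12\cI(h,v)+o_P(1),\qquad Z_T(h,v)\Rightarrow N(0,\cI(h,v)),
\]
with $Z_T$ linear. Moreover,
\begin{equation}\label{blocks}
\cI(h,0)=\frac12\int_\R k(s)\,\E\big(h(X^\circ_s)-h(X^\circ_0)\big)^2ds,\qquad
\cI(0,v)=\frac1{4\pi}\int_\R(v^\top\ell)^2d\lambda .
\end{equation}
\item The matrix $J$ is positive definite, and $v^\top Jv=\inf_{h\in C_c^\infty}\cI(h,v)$. Also, $\cI(h,v)=0$ if and only if $v=0$ and $h$ is a.e.\ constant.
\end{enumerate}
\end{thm}

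Hence Theorem \ref{hajek} applies, already with $h\in C_c^\infty$. The next theorem shows that its bound is sharp.

\begin{thm}\label{th:eff}
Let $\hat\theta_T$ and $\hat J_T$ be the statistics of Section \ref{sec:est}, which depend only on $(X_t)_{t\le T}$. For every $b\in\mathcal B_2$ and $\theta\in\Theta$, and all $(b_T,\theta_T)$ as in Theorem \ref{th:LAN}, including $(b_T,\theta_T)=(b,\theta)$,
\[
\sqrt T(\hat\theta_T-\theta_T)\Rightarrow N\big(0,J(b,\theta)^{-1}\big),\qquad \hat J_T\xrightarrow{P}J(b,\theta)\qquad\text{under }\PP^T_{b_T,\theta_T}.
\]
In particular, $\hat\theta_T$ attains the bound of Theorem \ref{hajek} for every bounded $\mathcal L$.
\end{thm}

\begin{cor}\label{cor:OU}
The mixed fractional O-U family, $b(x)=-\alpha x$ with $\alpha>0$, is LAN in $(H,\sigma,\alpha)$ at rate $T^{-1/2}$, with the nonsingular information matrix
\[
\begin{pmatrix}\frac1{4\pi}\int\ell\ell^\top d\lambda&-\mu_\alpha\\[2pt]-\mu_\alpha^\top&\frac1{2\alpha}\end{pmatrix},
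\qquad \mu_\alpha=\frac{\alpha}{2\pi}\int_\R\frac{\ell(\lambda)}{\alpha^2+\lambda^2}\,d\lambda .
\]
At this drift $J=\frac1{4\pi}\int\ell\ell^\top d\lambda-2\alpha\mu_\alpha\mu_\alpha^\top$, the Schur complement in this matrix. Thus $\hat\theta_T$ is efficient also in the parametric O-U model.
\end{cor}

\begin{remark}
Deleting the row and column of $\sigma$ at $\sigma=1$ gives the theorem of \cite{CZ25}, with one correction. The off-diagonal entry is printed there with a plus sign, because a sign is lost when the reciprocal of the Wiener--Hopf factor is differentiated. The minus sign agrees with Whittle's formula for the spectral density $S(\lambda)/(\alpha^2+\lambda^2)$.
\end{remark}

\begin{remark}
If $\sigma$ is known, all statements and proofs hold with its coordinate deleted. We do not know whether the bound can be attained on the whole of $\mathcal B$.
\end{remark}

\subsection{Construction of the Estimator}\label{sec:est}
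On $L^2[0,T]$ define
\[
A_\theta f(t)=f(t)-\int_0^tg_t(t-s)f(s)\,ds,\qquad N_\theta=-(\nabla A_\theta)A_\theta^{-1}.
\]
By Lemma \ref{lem:op}, $N_\theta$ has a square integrable $\R^2$-valued kernel $N_\theta(t,s)$, $s<t$. Put $\tau=T/\log T$.

\emph{Step 1: a preliminary estimator.} For $\delta>0$ let $n=\lfloor\tau/(2\delta)\rfloor$ and
\[
Q(\delta)=\frac1n\sum_{j=0}^{n-1}(\Delta_jX)^2-2\delta,\qquad \Delta_jX=X_{(2j+2)\delta}-2X_{(2j+1)\delta}+X_{2j\delta}.
\]
Solve the two equations $Q(\delta)=\sigma^2(4-2^{2H})\delta^{2H}$, $\delta\in\{T^{-1/2},2T^{-1/2}\}$, for $(H,\sigma)$. Round the solution to the grid $T^{-1}\mathbb Z^2$ and call it $\tilde\theta$. If this gives no point of $\Theta$, use a fixed default value. The quantities below are defined for each of the countably many values $\theta'$ of $\tilde\theta$, and are then evaluated at $\theta'=\tilde\theta$.

\emph{Step 2: ridge regression for the drift.} Let $\mathbb H$ be the space of square summable sequences. Define $\phi:\R\to\mathbb H$ by
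\[
\phi_i(x)=\frac{\omega(x)\cos(i\operatorname{arccot}x)}{1+i},\quad i=0,1,\dots,\qquad \omega(x)=\exp\big(\log^2(1+x^2)\big).
\]
If $h\in C^1$ and $h'\in\mathcal P$, then $y\mapsto(h/\omega)(\cot y)$ is Lipschitz on $[0,\pi]$. Its cosine series gives $h=\hh^\top\phi$ with $\hh\in\mathbb H$. In particular $b=\bb^\top\phi$ for $b\in\mathcal B_2$. Put
\begin{gather*}
\Phi=A_{\theta'}\phi(X),\qquad V_t=\sqrt T\,I+\int_0^t\Phi_s\Phi_s^\top ds,\qquad dY_t=dX_t-\rho^{\theta'}_t(X)\,dt,\\
\hat\bb_t=V_t^{-1}\int_0^t\Phi_s\,dY_s,\qquad \zeta_t=\int_0^tN_{\theta'}(t,s)\big(dY_s-\hat\bb_s^\top\Phi_s\,ds\big).
\end{gather*}

\emph{Step 3: weights.} Let the $\R^2$-valued process $w$ solve the linear equation
\begin{equation}\label{weights}
w_t=\zeta_t\mathbf 1_{\{t>\tau\}}-\sqrt T\,U_t^\top V_t^{-1}\Phi_t,\qquad U_t=\int_0^t\Phi_sw_s^\top ds .
\end{equation}

\emph{Step 4: one correction.} Put $\hat J_T=T^{-1}\int_0^Tw_t\zeta_t^\top dt$ and
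\begin{equation}\label{estimator}
\hat\theta_T=\tilde\theta+\hat J_T^{-1}\,\frac1T\Big(\int_0^Tw_t\,dY_t-U_T^\top\hat\bb_T\Big),
\end{equation}
with $\hat\theta_T=\tilde\theta$ if $\hat J_T$ is singular.

\begin{remark}
Step 1 is a quadratic variation estimator in the manner of \cite{IL97,DMS15}. Adapted weights that are nearly orthogonal to the regressors are the idea of online debiasing in linear models \cite{DMST18,DJM}. The main difficulty here is to show that the feedback in \eqref{weights} removes the projection of $\xi$ on $\mathcal T$ and nothing more. We prove this without any mixing rate.
\end{remark}

\section{Useful Lemmas for the Function $g(t,s)$ and the Stationary Solution}\label{sec:lem}
Let $\mathcal H_\theta$ be the Hilbert space of real $f\in L^2(\R)$ with $|f|_\theta^2=\frac1{2\pi}\int|\hat f|^2S\,d\lambda<\infty$. Then $\E(\int f\,dM)^2=|f|^2_\theta$ and $|f|_\theta\le C(\|f\|_{L^1}+\|f\|_{L^2})$. Let $\Sigma_\theta f=f+K_\theta*f$ on $L^2[0,T]$. The operator $A_\theta$ is invertible, since $I-A_\theta$ is a Hilbert--Schmidt Volterra operator. By \eqref{innov}, $\int f\,d\oB=\int A_\theta^*f\,dM$. Hence
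\begin{equation}\label{factor}
A_\theta\Sigma_\theta A_\theta^*=I,\qquad A_\theta^{-1}=\Sigma_\theta A_\theta^*,\qquad \|A_\theta\|\le1 .
\end{equation}

In \cite{CK23} the limit of $g_t$ and the factorization of $S$ are found through a Hilbert boundary value problem. We also need positivity and $L^1$ convergence, which we obtain from a random walk.

\begin{lem}\label{lem:walk}
There are a probability density $k$ on $\R$ and a probability density $g_\infty$ on $(0,\infty)$ such that, with $a=1-\hat g_\infty$,
\begin{equation}\label{WH}
|a|^2=1-\hat k=1/S,\qquad |\hat g_\infty(\lambda)|\le C|\lambda|^{1-2H}.
\end{equation}
Moreover $0\le g_t\le K_\theta$, $\int g_t\le1$, and $g_t^{\theta'}\to g^\theta_\infty$ in $L^1$ as $t\to\infty$ and $\theta'\to\theta$.
\end{lem}

\begin{proof}
Take the symmetric stable L\'evy process with exponent $|\lambda|^{2H-1}/(\sigma^2a_H)$. Its index is below one, and its potential density is the Riesz kernel $K_\theta$. Sample it at the points of an independent unit Poisson process. This gives a random walk whose step density $k$ satisfies $\hat k=1-1/S$ and $\sum_{n\ge1}k^{*n}=K_\theta$. Each $k^{*n}$ is a mixture of centred normal densities, so it is even and decreases on $(0,\infty)$.

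Split the visits of the walk to $(0,t)$ at the first one. This shows that the sub-probability density of the first entrance position solves \eqref{eq:g}. That density is at most $K_\theta\in L^2[0,t]$, so it equals $g_t$.

Let $g_\infty$ be the density of the first entrance position in $(0,\infty)$. By symmetry this entrance occurs almost surely. Clearly $g_t\ge g_\infty$ on $(0,t)$, so $\|g_t-g_\infty\|_{L^1}\le2\int_t^\infty g_\infty$. By Scheff\'e's lemma the stable densities, and hence $k$, are continuous in $\theta$ in $L^1$. Coupling the first $n$ steps of two walks and letting $n\to\infty$ gives the same for $g_\infty$. The convergence follows.

The Spitzer--Baxter identity \cite[Section XVIII.3]{Feller} states that $a=e^{-z}$, where
\[
z(\lambda)=\sum_{n\ge1}\frac1n\int_0^\infty e^{-\ii\lambda s}k^{*n}(s)\,ds,\qquad\lambda\neq0 .
\]
By monotonicity the $n$th integral has modulus at most $C\int_0^{1/|\lambda|}k^{*n}$. So the series converges absolutely and $|z|\le C|\lambda|^{1-2H}$. Also $\operatorname{Re}z=\frac12\sum\hat k^n/n=\frac12\log S\geq0$. This proves \eqref{WH}.
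\end{proof}

Let $\varphi$ be the inverse Fourier transform of $\ell\in L^2(\R)$, multiplied by $\mathbf 1_{(0,\infty)}$. Put $\psi=\varphi-g_\infty*\varphi$. By \eqref{WH},
\begin{equation}\label{isom}
|f-g_\infty*f|_\theta=\|f\|_{L^2},\qquad f\in L^2(\R).
\end{equation}

\begin{lem}\label{lem:der}
Uniformly in $t>0$ and locally uniformly in $\theta$, for small $\epsilon=|\theta'-\theta|$,
\begin{equation}\label{taylor}
|\nabla g_t^\theta|_\theta\le C,\qquad \big|g_t^{\theta'}-g_t^\theta-(\theta'-\theta)^\top\nabla g^\theta_t\big|_\theta\le C\epsilon^2\log(1/\epsilon).
\end{equation}
Moreover $\nabla g_t\to\psi$ in $\mathcal H_\theta$ as $t\to\infty$.
\end{lem}

\begin{proof}
Primes refer to $\theta'$. We identify functions with their Fourier transforms. Let $\Pi_t$ be the orthogonal projection of $\mathcal H_\theta$ on $L^2[0,t]$. Equation \eqref{eq:g} says that $\int(S\hat g_t-S+1)\overline{\hat f}\,d\lambda=0$ for all $f\in L^2[0,t]$. Subtracting the equations for $\theta'$ and $\theta$ gives
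\[
g_t'-g_t=\Pi_t\big[(S'/S-1)(1-\hat g_t')\big].
\]
Since $3/4<H<1$, Taylor's formula gives
\[
|\ell|_\theta\le C,\qquad |S'/S-1|_\theta\le C\epsilon,\qquad |S'/S-1-(\theta'-\theta)^\top\ell|_\theta\le C\epsilon^2 .
\]
As $|\hat g_t'|\le1$, we get $|g_t'-g_t|_\theta\le C\epsilon$. Next, $|\ell(\lambda)|\le C(1+\log^+(1/|\lambda|))$. Splitting the integral at $|\lambda|=\epsilon^p$, with $p$ large, gives $|\ell(\hat g_t'-\hat g_t)|_\theta\le C\epsilon\log(1/\epsilon)$. Hence \eqref{taylor} holds with $\nabla g_t=\Pi_t[\ell(1-\hat g_t)]$.

By Lemma \ref{lem:walk}, $\hat g_t\to\hat g_\infty$ uniformly. So $\nabla g_t$ converges to the projection of $\ell a$ on the closure of $\bigcup_tL^2[0,t]$. This closure contains $L^1\cap L^2(\R_+)$, and therefore contains $\psi$ by \eqref{isom}. It remains to check that, for $f\in L^2[0,t]$,
\[
\int(\ell a-\hat\psi)\,\overline{\hat f}\,S\,d\lambda=\int(\ell-\hat\varphi)\,\overline{\hat f/a}\,d\lambda=0 .
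\]
The function $\ell-\hat\varphi$ is the transform of a function on $\R_-$. For $0<r<1$ we have $|1-r\hat g_\infty|^2\ge r|a|^2$. So $\hat f/a$ is the $L^2$ limit of $\sum_{n\geq0}r^n\hat g_\infty^n\hat f$ as $r\uparrow1$, and is the transform of a function on $\R_+$. The integral therefore vanishes.
\end{proof}

\begin{lem}\label{lem:op}
Fix $\theta$ and $\kappa>0$. For large $T$, all $t\le T$ and $\epsilon=|\theta'-\theta|\le1/\log T$,
\[
|\nabla g_t^{\theta'}-\nabla g_t^\theta|_\theta\le C\epsilon\log(1/\epsilon).
\]
Each coordinate of $N_{\theta'}$ is a Hilbert--Schmidt Volterra operator with operator norm at most $C_\kappa T^\kappa$.
\end{lem}

\begin{proof}
For $f\in L^2[0,T]$ and $\theta'$ near $\theta$,
\begin{equation}\label{logT}
\int|\hat f|^2\,|\nabla S_{\theta'}|\,d\lambda\le C\log T\,|f|^2_{\theta'} .
\end{equation}
To see this, take $p$ large. Use $|\nabla S_{\theta'}|\le CS_{\theta'}\log T$ for $|\lambda|\ge T^{-p}$, and $|\hat f|^2\le T\|f\|^2_{L^2}$ elsewhere. By \eqref{logT} and Gronwall's lemma, $|f|_\theta\le C|f|_{\theta'}$ when $\epsilon\le1/\log T$. For a unit vector $v$, expand $g_t^{\theta+\epsilon v}-g_t^\theta$ by \eqref{taylor}, once around $\theta$ and once around $\theta'$. Comparing the two expansions gives the first claim.

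Let $N$ be a coordinate of $N_{\theta'}$ and $\partial$ the corresponding derivative. By \eqref{factor} and \eqref{taylor}, its squared Hilbert--Schmidt norm is $\int_0^T|\partial g_t^{\theta'}|_{\theta'}^2dt\le CT$. Differentiating \eqref{factor} gives $N+N^*=A_{\theta'}(\partial\Sigma_{\theta'})A_{\theta'}^*$. This operator has norm at most $C\log T$ by \eqref{logT}. Matsaev's theorem \cite[Section III.6]{GK} states that the Schatten norms of a Volterra operator satisfy $\|N\|_p\le c_p\|N+N^*\|_p$ for $1<p<\infty$. Hence $\|N\|\le C_pT^{1/p}\log T$ for every $p\ge2$.
\end{proof}

Given $B^H$, the solution of \eqref{model} is a nondegenerate Markov process. The last lemma uses this, following the coupling approach to Markov chains in random environments \cite{vH09,GR}.

\begin{lem}\label{lem:erg}
Let $b\in\mathcal B$. There is a stationary ergodic solution $(X^\circ_t)_{t\in\R}$, with noise $M^\circ=W^\circ+\sigma B^{H,\circ}$, such that:
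\begin{enumerate}[(i)]
\item $W^\circ$ is a Brownian motion for $\mathcal G_t=\sigma(B^{H,\circ};\,X^\circ_s,\ s\le t)$;
\item $\sup_t\E\exp(|X_t|^{\kappa})<\infty$ for some $\kappa>0$, and likewise for $X^\circ$;
\item $X$ and $X^\circ$ can be realized on one space so that, almost surely, $X_t=X^\circ_t$ for all large $t$;
\item on compact intervals the law of $X^\circ$ is equivalent to that of a Brownian motion with a standard normal initial value.
\end{enumerate}
\end{lem}

\begin{proof}
Take two-sided noises, and let $X^{(s)}$ start from $0$ at time $-s$. Choose $R,c>0$ with $\operatorname{sgn}(x)b(x)\le-c$ for $|x|\ge R$. Considering the last visit to $[-R,R]$ gives the storage bound (cf.\ \cite{Norros})
\begin{equation}\label{storage}
|X^{(s)}_t|\le R+\sup_{r\le t}\big(|M_t-M_r|-c(t-r)\big).
\end{equation}
The right side is stationary. Fix $H<H_1<1$. At $t=0$ the right side is at most $C(1+G)^{1/(1-H_1)}$, where $G=\sup_r|M_r|/(1+|r|)^{H_1}$ has Gaussian tails. This gives (ii) for $X^{(s)}$, uniformly in $s$.

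Let $X=X^{(s)}$. Let $X'$ start from $0$ at a time $-s'\le-s$, with the same $B^H$ and an independent Brownian motion $W'$. Let $\varsigma$ be their first meeting time. Put $t_n=n-s$ and
\[
E_n=\Big\{\max\big(|X_{t_n}|,\ |X'_{t_n}|,\ \sigma\sup_{0\le r\le1}|B^H_{t_n+r}-B^H_{t_n}|\big)\le m\Big\}.
\]
Then $\PP(E_n^c)\le\epsilon_m$, where $\epsilon_m\to0$ does not depend on $n,s,s'$.

Suppose that $E_n$ occurs and, say, $X_{t_n}>X'_{t_n}$. Suppose also that, for $0\le r\le1$, the increments of $W$ and $W'$ over $[t_n,t_n+r]$ stay within $1$ of $-\Lambda r$ and $\Lambda r$ respectively. Then $X\le m'$ and $X'\ge-m'$ on $[t_n,t_{n+1}]$, where $m'=R+3m+2$. If the paths did not meet there, both would stay in $[-m',m']$, and
\[
0<X_{t_{n+1}}-X'_{t_{n+1}}\le2m+2\sup_{|x|\le m'}|b(x)|+2-2\Lambda .
\]
This is false for large $\Lambda$. So $\PP(t_n<\varsigma\le t_{n+1})\ge p_m\PP(E_n,\varsigma>t_n)$ for some $p_m>0$. Summing over $n$ gives
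\[
\PP(\varsigma>t_n)\le\epsilon_m+1/(np_m).
\]

Given $B^H$, the process $X-\sigma B^H$ solves an equation with Brownian noise and locally bounded drift. Its law is unique by Girsanov's theorem. So following $X$ until $\varsigma$ and $X'$ afterwards does not change the law of $(B^H,X)$. Hence, for each $r$, the laws of $(B^H,X^{(s)}|_{[-r,\infty)})$ are Cauchy in total variation as $s\to\infty$. The limits define a stationary process $X^\circ$. The equation, (i) and (ii) pass to the limit. Convergence in total variation of the shifted paths is equivalent to the existence of an exact coupling \cite[Chapter 4]{Thorisson}, which is (iii).

For ergodicity, let $\mathcal A$ be a shift invariant set of one-sided paths. The argument above shows that $X$ and $X'$ meet after any given time $n$. Switching at that meeting shows that $\{X\in\mathcal A\}$ and $\{X'\in\mathcal A\}$ have the same conditional probability, given $B^H$ and both paths up to time $n$. Letting $n\to\infty$ gives $\mathbf 1_{\mathcal A}(X)=\mathbf 1_{\mathcal A}(X')$. The two processes are independent given $B^H$. So this indicator is a function of $B^H$ that does not depend on $s$. It is then invariant under shifts of the ergodic increments of $B^H$, and hence constant. By (iii), $\PP(X^\circ\in\mathcal A)\in\{0,1\}$.

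Finally, given $\mathcal G_t$, the increments of $X^\circ-\sigma B^{H,\circ}$ after time $t$ have a law locally equivalent to the Wiener measure. In particular the law of $X^\circ_0$ given $B^{H,\circ}$ is equivalent to Lebesgue measure. Thus $X^\circ$ on $[0,t]$ is equivalent in law to $M$ plus an independent normal variable. This gives (iv).
\end{proof}

From now on $X$ and $X^\circ$ are coupled as in (iii). ``Adapted'' refers to the filtration of $X$.

\section{Proof of Theorem \ref{th:LAN}}
\subsection{The Proof Roadmap}
Write $\langle f,f'\rangle_T=T^{-1}\int_0^Tf_tf_t'\,dt$ and $\|f\|_T^2=\langle f,f\rangle_T$. Put $\dot\rho_t=\int_0^t\nabla g_t(t-s)\,dM_s$. By \eqref{innov},
\[
dX_t=\beta_t(b,\theta)\,dt+d\oB_t,\qquad \beta(b,\theta)=\rho^\theta(X)+A_\theta b(X).
\]
Girsanov's theorem gives
\begin{equation}\label{LR}
\log\frac{d\PP^T_{b_T,\theta_T}}{d\PP^T_{b,\theta}}=\frac1{\sqrt T}\int_0^Tf^T_t\,d\oB_t-\frac12\|f^T\|_T^2,
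\end{equation}
where, under $\PP^T_{b,\theta}$,
\[
f^T=\sqrt T\big(\beta(b_T,\theta_T)-\beta(b,\theta)\big)=A_{\theta_T}h_T(X)+\sqrt T\big(\rho^{\theta_T}(M)-\rho^\theta(M)\big).
\]
The theorem rests on two lemmas.

\begin{lem}\label{key1}
Let $\theta'\to\theta$ in probability as $T\to\infty$. For $z\in\mathbb L$ and $h\in\mathcal P$,
\[
\|A_{\theta'}z-A^\circ z\|_T\xrightarrow{P}0,\qquad \|A_{\theta'}h(X)-Dh\|_T\xrightarrow{P}0,\qquad \|\dot\rho-\xi\|_T\xrightarrow{P}0 .
\]
\end{lem}

\begin{lem}\label{key2}
If $v\ne0$, then $\inf_{h\in\mathcal P}\cI(h,v)>0$.
\end{lem}

By Lemma \ref{lem:erg} and dominated convergence, $\|h_T(X)-h(X)\|_T=o_P(1)$. So \eqref{factor}, \eqref{taylor} and Lemma \ref{key1} show that $f^T$ is within $o_P(1)$, in the norm $\|\cdot\|_T$, of both $A_\theta h(X)+v^\top\dot\rho$ and $Dh+v^\top\xi$. The ergodic theorem then gives $\|f^T\|_T^2\to\cI(h,v)$ in probability.

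Recall that It\^o integrals whose quadratic variations converge in probability to a constant are asymptotically normal with that variance \cite[Theorem 1.19]{kutoyants}. Therefore \eqref{LR} yields the expansion in (i), with
\[
Z_T(h,v)=\frac1{\sqrt T}\int_0^T\big(A_\theta h(X)+v^\top\dot\rho\big)_t\,d\oB_t .
\]
If $\mu_h$ is the spectral measure of $h(X^\circ)$, then \eqref{WH} gives
\begin{equation}\label{specI}
\cI(h,0)=\int|a|^2d\mu_h=\int S^{-1}d\mu_h=\int(1-\hat k)\,d\mu_h .
\end{equation}
This is the first formula in \eqref{blocks}. The second follows from \eqref{isom}, since $\ell$ is even.

By \eqref{specI}, $\E(Dh)^2\le\E h(X_0^\circ)^2$. So $\{Dh:h\in C_c^\infty\}$ is dense in $\mathcal T$, and the formula for $v^\top Jv$ follows. Lemma \ref{key2} gives $J>0$. The last claim of (ii) follows from \eqref{blocks} and Lemma \ref{lem:erg}(iv).

\subsection{Proof of Lemma \ref{key1}}
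If $|z|\le C$, then $|A_{\theta'}z(t)-(A^\circ z)_t|\le C\|g_t^{\theta'}-g_\infty\|_{L^1}$, and Lemma \ref{lem:walk} applies. The general case follows by truncation, because $A_{\theta'}$ is a contraction on $L^2[0,T]$ and $A^\circ$ is one on $\mathbb L$. The second limit follows from the first, since $\|h(X)-h(X^\circ)\|_T\to0$.

For the third, choose $f$ with compact support in $\R_+$ and $|f-\psi|_\theta\le\epsilon$. Replace $\nabla g_t$ by $f$ in $\dot\rho_t$, and $\psi$ by $f$ in $\xi_t$. By Lemma \ref{lem:der}, each change has $L^2(\PP)$ norm at most $\epsilon+o(1)$ as $t\to\infty$. The two new processes agree for large $t$, because the increments of $M$ and $M^\circ$ eventually agree. \qed

\subsection{Proof of Lemma \ref{key2}}
Suppose that the infimum is zero, and put $\psi_v=v^\top\psi$. Consider only $h$ with $\cI(h,v)\le1$, so that $\cI(h,0)\le C$. We bound from below the increment of $Dh+v^\top\xi$ over a short interval $[0,\delta]$. No constant below depends on $h$ or $\delta$.

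By \eqref{WH}, $\sup_\lambda|e^{\ii\lambda\delta}-1|^2|\hat g_\infty|^2S\le C\delta$. So, by \eqref{specI}, the increment of $g_\infty*h(X^\circ)$ has second moment at most $C\delta$.

Up to a $\mathcal G_0$-measurable term, the increment of $v^\top\xi$ is $\int_0^\delta\psi_v(\delta-s)\,dW^\circ_s$. We replace $W^\circ$ by
\[
W^b_s=W^\circ_s+\int_0^sb(X^\circ_r)\,dr=X^\circ_s-X^\circ_0-\sigma B^{H,\circ}_s ,
\]
again with an error of second moment at most $C\delta$. Let $d_\delta$ be the distance in $L^2[0,\delta]$ from $\psi_v$ to the constants. Write $\psi_v(\delta-s)=\text{const}+d_\delta f(s)$, with $\int_0^\delta f=0$ and $\int_0^\delta f^2=1$. Then
\[
(Dh+v^\top\xi)_\delta-(Dh+v^\top\xi)_0=d_\delta\chi+G+G',\qquad \chi=\int_0^\delta f\,dW^b,\qquad \E G'^2\le C\delta .
\]
Here $G$, which includes $h(X^\circ_\delta)-h(X^\circ_0)$, is measurable with respect to $\mathcal G_0$ and $W^b_\delta$.

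If $W^b$ were a Brownian motion independent of $\mathcal G_0$, then $\chi$ would be standard normal and independent of $G$. The event $|d_\delta\chi+G|\ge d_\delta/2$ would have probability at least $0.6$. The true law has relative entropy $\frac\delta2\E b(X_0^\circ)^2$ with respect to that one. By Pinsker's inequality the event has probability at least $1/4$ for small $\delta$. Therefore
\[
2\,\cI(h,v)^{1/2}\ge d_\delta/4-C\sqrt\delta .
\]

Taking the infimum over $h$ gives $d_\delta\le C\sqrt\delta$ for all small $\delta$. The averages of $\psi_v$ over $[0,\delta]$ and $[0,\delta/2]$ then differ by $O(1)$, so $\int_0^\delta\psi_v=O(\delta\log(1/\delta))$. Hence $\int_0^\infty e^{-xs}\psi_v(s)\,ds=O(x^{-1}\log x)$ as $x\to\infty$. On the other hand,
\[
\int_0^\infty e^{-xs}\psi_v(s)\,ds=\Big(1-\int_0^\infty e^{-xs}g_\infty(s)\,ds\Big)\frac1{2\pi}\int_\R\frac{x\,v^\top\ell(\lambda)}{x^2+\lambda^2}\,d\lambda .
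\]
Here $v^\top\ell=(c_1+c_2\log|\lambda|)(1-1/S)$ with $(c_1,c_2)\ne0$. For large $|\lambda|$ this has constant sign and modulus at least $c|\lambda|^{1-2H}$. So the right side has modulus at least $cx^{1-2H}$ for large $x$. Since $H<1$, this is a contradiction. \qed

\subsection{Proof of Corollary \ref{cor:OU}}
Here $X^\circ_0=\int_{-\infty}^0e^{\alpha s}dM^\circ_s$, and the direction of $\alpha$ is $h_0(x)=-x$. By \eqref{isom},
\[
\E(Dh_0)^2=\int_0^\infty e^{-2\alpha s}ds=\frac1{2\alpha},\qquad \E\,\xi\,Dh_0=-\int_0^\infty e^{-\alpha s}\varphi(s)\,ds=-\mu_\alpha .
\]
Theorem \ref{th:LAN} gives the matrix and its nonsingularity. Now expand $h\in\mathcal P$ in the Hermite polynomials of the law of $X_0^\circ$. The map $D$ sends the $n$th polynomial into the $n$th Wiener chaos of $M^\circ$, while $\xi$ lies in the first chaos. So the projection of $\xi$ on $\mathcal T$ is its projection on $Dh_0$. This gives $J$. \qed

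\section{Proof of Theorem \ref{th:eff}}
\subsection{The Proof Roadmap}
We work under $\PP^T_{b,\theta}$ with $b\in\mathcal B_2$. Put $\eta=\rho^\theta(M)-\rho^{\theta'}(M)$. By the definition of $Y$,
\begin{equation}\label{regress}
dY_t-\bb^\top\Phi_t\,dt=dM_t-\rho_t^{\theta'}(M)\,dt=\eta_t\,dt+d\oB_t .
\end{equation}
In the next four lemmas $\theta'=\tilde\theta$. The first two control Steps 1 and 2.

\begin{lem}\label{lem:pilot}
With probability tending to one, $|\tilde\theta-\theta|\le\epsilon_T:=T^{H-5/4}\log^2T$.
\end{lem}

\begin{lem}\label{lem:ridge}
Put $q_t=\Phi_t^\top V_t^{-1}\Phi_t$. For every $\kappa>0$,
\begin{align}
\int_0^Tq_t\,dt&=O_P(T^{1/4}),& (\hat\bb_T-\bb)^\top V_T(\hat\bb_T-\bb)&=O_P(\sqrt T),\label{r1}\\
\|\zeta-\dot\rho\|_T&=O_P(T^{\kappa-1/4}),& \|\eta+\dot\rho^\top(\tilde\theta-\theta)\|_T&=o_P(T^{-1/2}).\label{r2}
\end{align}
\end{lem}

The third lemma is the key one. It says that $\xi^*$ stays orthogonal to drift directions that depend on the whole sample and change slowly in time. Cut $[0,T]$ into $\lceil T^{7/8}\rceil$ equal blocks $[t_j,t_{j+1})$.

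\begin{lem}\label{lem:orth}
Let $h_j=h_{j,T}$ be random Borel functions with $\max_j\int_0^Th_j(X_t)^2dt=O_P(T^2)$. Let $\bar\gamma=A_{\theta'}h_j(X)$ on the $j$th block. If $\|\bar\gamma\|_T=O_P(1)$, then $\langle\bar\gamma,\xi^*\rangle_T\xrightarrow{P}0$.
\end{lem}

\begin{lem}\label{lem:w}
We have $\|w-\xi^*\|_T\xrightarrow{P}0$ and $U_T^\top V_T^{-1}U_T=o_P(\sqrt T)$.
\end{lem}

We first deduce the theorem. Lemmas \ref{key1}, \ref{lem:ridge} and \ref{lem:w} give $\hat J_T\to\E\xi^*\xi^\top=J$ in probability. By \eqref{regress},
\[
\frac1T\Big(\int_0^Tw\,dY-U_T^\top\hat\bb_T\Big)=\frac1T\int_0^Tw\,d\oB+\langle w,\eta\rangle_T-\frac1TU_T^\top(\hat\bb_T-\bb).
\]
By the Cauchy--Schwarz inequality, Lemma \ref{lem:w} and \eqref{r1}, the last term is $o_P(T^{-1/2})$. For $\kappa<1-H$ we have $T^{\kappa-1/4}\epsilon_T=o(T^{-1/2})$. So \eqref{r2} gives
\[
\langle w,\eta\rangle_T=-\hat J_T(\tilde\theta-\theta)+o_P(T^{-1/2}).
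\]
Substituting in \eqref{estimator},
\[
\sqrt T(\hat\theta_T-\theta)=\hat J_T^{-1}\frac1{\sqrt T}\int_0^Tw_t\,d\oB_t+o_P(1).
\]
The process $w$ is adapted, because it vanishes on $[0,\tau]$ and $\tilde\theta$ is known at time $\tau$. By the central limit theorem for It\^o integrals, $\sqrt T(\hat\theta_T-\theta)$ and $Z_T(h,v)$ are asymptotically jointly normal. The first has covariance matrix $J^{-1}$, and the cross covariance is $J^{-1}\E\,\xi^*(Dh+\xi^\top v)=v$. Contiguity and Le Cam's third lemma complete the proof.

\subsection{Proof of Lemma \ref{lem:pilot}}
Let $\delta$ be $T^{-1/2}$ or $2T^{-1/2}$, and $s_j=2j\delta$. The Gaussian sequence $\Delta_jM$ has variance $2\delta+\sigma^2(4-2^{2H})\delta^{2H}$. Its covariance at lag $i\geq1$ is $O(\delta^{2H}i^{2H-4})$. So the average of its squares has variance $O(\delta^2/n)$.

Put $P_jM=\int_{s_j}^{s_j+\delta}(M_{s+\delta}-M_s)\,ds$. Taylor's formula and Lemma \ref{lem:erg}(ii) give
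\[
\Delta_jX-\Delta_jM=\int_{s_j}^{s_j+\delta}\big(b(X_{s+\delta})-b(X_s)\big)ds=b'(X_{s_j})P_jM+O_{L^2}(\delta^2).
\]
Hence
\[
(\Delta_jX)^2=(\Delta_jM)^2+2b'(X_{s_j})\,\Delta_jM\,P_jM+O_{L^1}(\delta^{5/2}).
\]
Substitute $M=W+\sigma B^H$ in the middle term. The part that is quadratic in $B^H$ is $O_{L^1}(\delta^{1+2H})$, and $1+2H>5/2$. The kernel of $\Delta_j$ is odd about $s_j+\delta$ and that of $P_j$ is even, so $\E\,\Delta_jW\,P_jW=0$. The remaining parts are therefore martingale differences for the filtration $\sigma(B^H;W_s,s\le s_j)$, of size $O_{L^2}(\delta^2)$. Altogether,
\[
Q(\delta)=\sigma^2(4-2^{2H})\delta^{2H}\Big(1+O_P\big(T^{H-5/4}\sqrt{\log T}\big)\Big).
\]
Solving for $H$ preserves this rate, and solving for $\sigma$ costs a factor $\log T$. Rounding adds $O(1/T)$. \qed

\subsection{Proof of Lemma \ref{lem:ridge}}
We use the determinant identity of stochastic regression \cite{LW82}, then Hadamard's inequality and $\|A_{\theta'}\|\le1$. With $x=T^{-1/2}\int_0^T\omega(X_t)^2dt$,
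\[
\int_0^Tq_t\,dt=\log\det(T^{-1/2}V_T)\le\sum_{i\ge0}\log\Big(1+\frac{x}{(1+i)^2}\Big)\le\pi\sqrt x .
\]
Lemma \ref{lem:erg}(ii) gives $x=O_P(\sqrt T)$, which proves the first bound in \eqref{r1}.

By Lemma \ref{lem:pilot} it suffices to bound the other quantities uniformly over the grid points $\theta'$ with $|\theta'-\theta|\le\epsilon_T$. There are at most $T^2$ of them. A centred Gaussian process $f$ with variance at most $c^2$ satisfies $\E\|f\|_T^p\le C_pc^p$ for all $p\ge2$. So a maximum over the grid costs only a factor $T^\kappa$, with $\kappa$ arbitrarily small. Put $\dot\rho^{\theta'}_t=\int_0^t\nabla g_t^{\theta'}(t-s)\,dM_s$. Lemmas \ref{lem:der} and \ref{lem:op} now give the second bound in \eqref{r2}, and also
\begin{equation}\label{gauss}
\|\eta\|_T+\|\dot\rho^{\theta'}-\dot\rho\|_T=o_P(T^{-1/4}).
\end{equation}

Fix $\theta'$ and put $\varepsilon_t=(\hat\bb_t-\bb)^\top\Phi_t$. By \eqref{regress},
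\[
V_t(\hat\bb_t-\bb)=-\sqrt T\,\bb+\int_0^t\Phi_s(\eta_s\,ds+d\oB_s).
\]
It\^o's formula gives
\[
(\hat\bb_T-\bb)^\top V_T(\hat\bb_T-\bb)+\int_0^T\varepsilon^2dt=\sqrt T|\bb|^2+2\int_0^T\varepsilon\eta\,dt+2\int_0^T\varepsilon\,d\oB+\int_0^Tq\,dt .
\]
The variable $\exp(\frac12\int\varepsilon\,d\oB-\frac18\int\varepsilon^2dt)$ has mean at most one. Hence, with probability at least $1-1/T$, all the grid points satisfy
\[
2\int_0^T\varepsilon\,d\oB\le\frac12\int_0^T\varepsilon^2dt+12\log T .
\]
Also $2\varepsilon\eta\le\varepsilon^2/4+4\eta^2$. This proves the second bound in \eqref{r1}, together with $\|\varepsilon\|_T=O_P(T^{-1/4})$.

Finally, $N_{\theta'}A_{\theta'}$ has kernel $\nabla g_t^{\theta'}(t-s)$. So \eqref{regress} gives $\zeta=\dot\rho^{\theta'}-N_{\theta'}\varepsilon$. Lemma \ref{lem:op} and \eqref{gauss} give the first bound in \eqref{r2}. \qed

\subsection{Proof of Lemma \ref{lem:orth}}
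The set $\mathcal Z$ of all $z\in\mathbb L$ with $\langle\bar\gamma,z\rangle_T\xrightarrow{P}0$ is a closed subspace. The coordinates of $\xi^*$ are centred and orthogonal to $\mathcal T$. So it suffices to show that $\mathcal Z^\perp\subset\mathcal T+\R$. The argument is in the spirit of Varadhan's characterization of closed forms \cite{KL}.

\emph{Step 1: the past enters a block through a smooth function.}
Let $F=A_{\theta'}^{-1}\bar\gamma$. Then $A_{\theta'}(F-h_j(X))$ vanishes on the $j$th block. Apply \eqref{factor} on $[0,t_{j+1}]$, and note that $A^*_{\theta'}$ preserves support in $[0,t_j]$. We obtain, on the $j$th block,
\begin{equation}\label{past}
F(t)=h_j(X_t)+\int_0^{t_j}K_{\theta'}(t-s)f_j(s)\,ds,\qquad \max_j\|f_j\|_{L^2}=O_P(T).
\end{equation}
The $17$th derivative of $K_{\theta'}$ is $O(s^{-17})$ for $s\geq1$. By the Cauchy--Schwarz inequality, the $17$th derivative of the integral in \eqref{past} is $O_P(T^{-1/32})$, uniformly in $j$ and in $t\ge t_j+T^{1/16}$.

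\emph{Step 2: a family of elements of $\mathcal Z$.}
Fix $m\ge1$. Let $\mathcal V_m$ be the random subspace of $L^2[-m,m]$ formed by the functions $s\mapsto h(X_s^\circ)+p(s)$, with $h$ Borel and $p$ a polynomial of degree at most $16$. It is closed, being the sum of a closed subspace and a finite dimensional one.

Let $y$ be any functional of the path $X^\circ$ with values in the unit ball of $\mathcal V_m^\perp$. Let $y_r$ be the same functional of the path shifted by $r$. Let $R_T$ be the set of $r$ such that $[r-m,r+m]\subset[t_j+T^{1/16},t_{j+1})$ for some $j$. Then $|R_T|/T\to1$. Put
\[
y^T(t)=\int_{R_T}y_r(t-r)\,dr,\qquad f^y_t=\int_\R(y_r+K_\theta*y_r)(t-r)\,dr .
\]
With probability tending to one, $X=X^\circ$ after time $T^{1/16}$. Step 1 and Taylor's formula then give $\int F(r+s)y_r(s)\,ds=o_P(1)$, uniformly in $r\in R_T$. By \eqref{factor},
\begin{equation}\label{dual}
\langle\bar\gamma,A_{\theta'}\Sigma_{\theta'}y^T\rangle_T=\langle F,y^T\rangle_T\xrightarrow{P}0 .
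\end{equation}

We have $\int y=0$, and $K_{\theta'}$ and $\nabla K_{\theta'}$ are locally square integrable. So there are nonrandom $C,c>0$ such that, for $\theta'$ near $\theta$,
\[
|K_{\theta'}*y(s)|+|\nabla K_{\theta'}*y(s)|\le C(1+|s|)^{-1-c}.
\]
Moreover,
\[
\int_0^T\Big(\int_{\R\setminus R_T}y_r(t-r)\,dr\Big)^2dt\le2m\,\big|[-m,T+m]\setminus R_T\big|=o(T).
\]
It follows that $f^y\in\mathbb L$ and $\|\Sigma_{\theta'}y^T-f^y\|_T=o_P(1)$. By Lemma \ref{key1} and \eqref{dual}, $A^\circ f^y\in\mathcal Z$.

\emph{Step 3: the orthogonal complement.}
The variables $A^\circ f^y$ are centred. So it remains to show that a centred $z\in\mathbb L$ which is orthogonal to all of them lies in $\mathcal T$. Write $z_t=\int e^{\ii\lambda t}\nu(d\lambda)$, with spectral measure $\mu$. By ergodicity $\mu\{0\}=0$. Define a process with stationary increments by
\[
F^z_t=\int\frac{e^{\ii\lambda t}-1}{a(\lambda)}\,\nu(d\lambda).
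\]
By \eqref{WH}, $\E(F_t^z)^2=\int|e^{\ii\lambda t}-1|^2S\,d\mu$. Dominated convergence and $(1-\hat k)S=1$ give
\begin{equation}\label{cocycle}
\E(F^z_t)^2=o(t^2)\quad(t\to\infty),\qquad \frac12\int k(t)\,\E(F_t^z)^2dt=\E z^2 .
\end{equation}

For $y\in L^2[-m,m]$ with $\int y=0$, put $\check y=(y+K_\theta*y)-g_\infty*(y+K_\theta*y)$. This function is integrable, with Fourier transform $aS\hat y=\hat y/\bar a$. Hence $\int\check y(s)z_s\,ds=\int y(s)F^z_s\,ds$ for nonrandom $y$. Almost surely both sides are continuous in $y$, so the identity holds for random $y$ too. By stationarity, every $y$ of Step 2 satisfies
\[
0=\E\big[z\,A^\circ f^y\big]=\E\int\check y(s)z_s\,ds=\E\int_{-m}^my(s)F_s^z\,ds .
\]
Take for $y$ the normalized projection of $F^z$ on $\mathcal V_m^\perp$. We conclude that, almost surely, $F^z|_{[-m,m]}\in\mathcal V_m$ for every integer $m$.

\emph{Step 4: identification of $z$.}
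By Lemma \ref{lem:erg}(iv), $X^\circ$ has local times $L^x$ that are continuous in time. On any time interval, they increase for a.e.\ level $x$ in the range. Suppose that $p(s)=h(X^\circ_s)$ a.e.\ on an interval. By the occupation times formula, for a.e.\ $x$ the atomless measure $dL^x$ on that interval is carried by $\{s:p(s)=h(x)\}$. So the polynomial $p$ is constant.

The decompositions of $F^z$ on the intervals $[-m,m]$ are therefore consistent up to constants. By ergodicity the ranges of $X^\circ$ exhaust $\R$. Thus
\[
F^z_s=h(X^\circ_s)+p(s)\qquad\text{for a.e.\ }s\in\R .
\]
Modulo constants and Lebesgue null sets, $h$ is uniquely determined by the path, and so is a measurable function of it. Shifting the path by $t$ turns $F^z_s$ into $F^z_{t+s}-F^z_t$, which leaves this class unchanged. By ergodicity we may take $h$ nonrandom. Now $h(X_s^\circ)$ is tight and $F_s^z=o_P(s)$ by \eqref{cocycle}, so $p$ is constant. By stationarity, for a.e.\ $t$,
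\[
F_t^z=h(X_t^\circ)-h(X_0^\circ)\quad\text{almost surely}.
\]

Let $h_n$ be $h$ truncated at $\pm n$. Then $F_t^{Dh_n}=h_n(X^\circ_t)-h_n(X^\circ_0)$, and \eqref{cocycle} gives
\[
\E(z-Dh_n)^2=\frac12\int k(t)\,\E\big((h-h_n)(X_t^\circ)-(h-h_n)(X^\circ_0)\big)^2dt .
\]
The expression inside the square tends to zero and has modulus at most $|F^z_t|$. By dominated convergence, $z\in\mathcal T$. \qed

\subsection{Proof of Lemma \ref{lem:w}}
Equation \eqref{weights} acts on each coordinate separately, so we treat $w,\zeta,\xi,\xi^*$ as scalars. Put
\[
\zeta^\tau_t=\zeta_t\mathbf 1_{\{t>\tau\}},\qquad u_t=\sqrt T\,V_t^{-1}U_t,\qquad \gamma_t=u_t^\top\Phi_t .
\]
Then $w=\zeta^\tau-\gamma$ and
\begin{equation}\label{udot}
\frac{du_t}{dt}=V_t^{-1}\Phi_t\big(\sqrt T\,w_t-\gamma_t\big).
\end{equation}
Since $\tau=o(T)$, Lemmas \ref{key1} and \ref{lem:ridge} give $\|\zeta^\tau-\xi\|_T=o_P(1)$.

\emph{Step 1: an energy identity.} Let $h=\hh^\top\phi\in C_c^\infty$ and $f=\hh^\top\Phi=A_{\theta'}h(X)$. Differentiating with the help of \eqref{udot} gives
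\begin{equation}\label{energy}
(u_t-\hh)^\top V_t(u_t-\hh)=\sqrt T|\hh|^2+\int_0^t(f^2-\gamma^2)\,ds+2\sqrt T\int_0^t(\gamma-f)w\,ds .
\end{equation}
Take $h=0$. Then $\langle\gamma,w\rangle_T\geq0$. Using also $\gamma w\le(\zeta^\tau)^2/4$ and $V_t\geq\sqrt T I$, we obtain
\begin{equation}\label{apriori}
\|w\|_T^2+\|\gamma\|_T^2\le\|\zeta^\tau\|_T^2,\qquad \sup_{t\le T}|u_t|^2=O_P(T),\qquad U_T^\top V_T^{-1}U_T\le2\sqrt T\langle\gamma,w\rangle_T .
\end{equation}
For general $h$, take $t=T$ and divide \eqref{energy} by $2T^{3/2}$. This gives $\langle\gamma-f,w\rangle_T\ge-o_P(1)$. By Lemma \ref{key1} it follows that $\|w\|_T^2\le\langle\xi-Dh,w\rangle_T+o_P(1)$. Since $\xi-Dh$ can be taken arbitrarily close to $\xi^*$ in $\mathbb L$,
\begin{equation}\label{oneside}
\|w\|_T^2\le\langle\xi^*,w\rangle_T+o_P(1).
\end{equation}

\emph{Step 2: $u$ can be frozen on most blocks.} Let $Q_j=\int_{t_j}^{t_{j+1}}q_t\,dt$, and call a block good if $Q_j\le T^{-9/16}$. By \eqref{r1} there are $O_P(T^{13/16})$ bad blocks, and their total length is $o_P(T)$. Let $h_j=u_{t_j}^\top\phi$ on good blocks and $h_j=0$ on bad ones. Define $\bar\gamma$ as in Lemma \ref{lem:orth}.

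The Cauchy--Schwarz inequality gives $\Phi_t\Phi_t^\top\le q_tV_t$. So $V_t\le e^{Q_j}V_s$ for $s\le t$ in the $j$th block, and therefore $|\Phi_t^\top V_s^{-1}\Phi_s|^2\le e^{Q_j}q_tq_s$. By \eqref{udot}, on a good block,
\[
\int_{t_j}^{t_{j+1}}(\gamma-\bar\gamma)^2dt\le e^{Q_j}Q_j^2\int_{t_j}^{t_{j+1}}(\sqrt T\,w-\gamma)^2dt\le CT^{-1/8}\int_{t_j}^{t_{j+1}}(w^2+\gamma^2)\,dt .
\]
Truncating $\xi^*$ shows that the bad blocks contribute $o_P(1)$ to $\|\xi^*\|_T^2$. Together with \eqref{apriori}, this gives $\|\bar\gamma\|_T=O_P(1)$ and $\langle\gamma-\bar\gamma,\xi^*\rangle_T=o_P(1)$. Also,
\[
\max_j\int_0^Th_j(X_t)^2dt\le C\sup_{t\le T}|u_t|^2\int_0^T\omega(X_t)^2dt=O_P(T^2).
\]
Lemma \ref{lem:orth} now yields $\langle\gamma,\xi^*\rangle_T=o_P(1)$.

\emph{Step 3: conclusion.} By Step 2 and the ergodic theorem,
\[
\langle w,\xi^*\rangle_T=\langle\zeta^\tau,\xi^*\rangle_T+o_P(1)\xrightarrow{P}\E\,\xi\xi^*=\E\,\xi^{*2}.
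\]
By \eqref{oneside},
\[
\|w-\xi^*\|_T^2\le\|\xi^*\|_T^2-\langle w,\xi^*\rangle_T+o_P(1)=o_P(1).
\]
Hence $\langle\gamma,w\rangle_T=\langle\gamma,\xi^*\rangle_T+o_P(1)=o_P(1)$. The last bound in \eqref{apriori} finishes the proof. \qed

\end{document}
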